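# A Short Proof of the Optimality of Branching for Decaying Reasoning Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri model a language model as a probabilistic oracle that can be shown its own earlier answers. Their main theorem determines the best success probability achievable with a *decaying* oracle, and shows that a branching algorithm approaches it. Their proof uses a monotone coupling and the FKG inequality.

We prove the theorem by conditioning on the last oracle call. The proof uses no coupling, no correlation inequality, and no cited result. We also correct the statement in one degenerate case, and give elementary proofs of the companion optimality results for fixed-depth, genetic and random sampling algorithms.

## 1 Introduction

A language model often answers a hard question better after seeing several of its previous attempts. This suggests arranging many calls in a network, where each call reads some earlier outputs. How much can such a network achieve?

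Bateni et al. [BCG+25] answer this for **decaying models**. A call that reads $k$ earlier solutions is correct with probability $f(k)$ if at least one of them is correct, and with probability $g(k)\le f(k)$ otherwise. If the inputs are independent and each is correct with probability $x$, the output is correct with probability

$$\phi_k(x)=f(k)-\bigl(f(k)-g(k)\bigr)(1-x)^k .$$

A tree of calls therefore iterates $\phi_k$. The substance of their theorem is that no other network passes the best fixed point of these maps, even though reusing solutions makes the inputs of a call dependent.

### 1.1 Our Results

In Proposition 4.2 we reprove the main theorem, [BCG+25, Proposition 4.6], for arbitrary $f\ge g$ and arbitrary context sizes. The complete proof consists of Lemma 4.1 and the proof of Proposition 4.2.

The printed statement needs a correction when $\phi_1$ is the identity. It then promises success probability arbitrarily close to $1$, which can be false (Remark 4.3). Our statement gives the correct value in that case and coincides with the original in every other case.

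Propositions 4.4–4.6, which the main proof does not use, recover the other optimality results of [BCG+25, Section 4]. They avoid the Chernoff bound and the stochastic approximation theorem used there.

### 1.2 Technical Overview

**The earlier proof.** The induction in [BCG+25] bounds the failure probability of one call at a time. Its step needs the probability that a whole context is wrong, and the hypothesis does not supply this. To bridge the gap, the authors represent all scores as monotone functions of independent uniform variables, apply the FKG inequality [FKG71], and deduce a product bound. To our knowledge this is the only previous proof.

**Our proof.** Let $x^*$ be the claimed optimum. We use a different induction hypothesis:

> Any $r$ calls are all wrong with probability at least $(1-x^*)^r$.

Conditioning on the past of the latest of these calls expresses this probability as a nonnegative combination of two probabilities of the same kind. They concern $r-1$ and at most $r-1+k$ earlier calls, so the induction closes at once. All dependence between calls is handled by the inequality $|U\cup S|\le |U|+|S|$.

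We do not prove a correlation inequality along the way. Indeed, the induction applies unchanged to any oracle whose success probability given the past is *at most* that of the decaying model, and such an oracle can produce negatively correlated answers.

For the lower bound we use the same trees as [BCG+25]. One concavity argument replaces their classification of the roots of $\phi_k(x)=x$.

### 1.3 Other Work on Related Models

Bounding a network by its tree or mean-field approximation is a familiar step for epidemics and cascades, usually justified by positive correlation [KN10, AKL17]. McVinish [McV21, Theorem 3.1] bounds joint vacancy probabilities of occupancy processes from below. His induction also removes the latest time, but invokes the Harris inequality in each step.

The idea behind our recursion is classical. It is a one-step form of the duality for additive particle systems due to Harris [Har78] and Griffeath [Gri79], and comparing the dual with a branching process is standard in that subject. The closest instance we know is the threshold contact process studied by Chatterjee and Durrett [CD09]. Its update rule is the decaying model with fixed $k$ and $g(k)=0$, and their equation (1.1) is the corresponding fixed-point equation. Our contribution is the observation that the one-step identity alone proves the theorem of [BCG+25], with no dual process to construct.

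## 2 Preliminaries

The model is that of [BCG+25].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$, and set $0^0=1$.

**Reasoning algorithm.** An algorithm with $n$ calls is a sequence $(S_1,\dots,S_n)$. The *context* $S_m$ lists the calls in $[m-1]$ whose outputs are shown to call $m$. We allow repetitions and count them in $|S_m|$, but unions such as $U\cup S_m$ are ordinary sets.

The score $v_m$ is $1$ if call $m$ is correct and $0$ otherwise. Scores are hidden from the algorithm, which *succeeds* if $v_n=1$. Its *depth* is the number of edges on a longest path in the graph with an edge $i\to m$ for each $i\in S_m$.

Contexts may also be drawn at random, independently of the oracle's randomness. Upper bounds extend to this case by conditioning, so contexts are fixed unless we say otherwise.

**Definition 2.1 (Decaying model).** Let $f,g:\mathbb N\to[0,1]$ with $f\ge g$. Each call uses fresh randomness. Given $v_1,\dots,v_{m-1}$, call $m$ is correct with probability $f(|S_m|)$ if $v_i=1$ for some $i\in S_m$, and with probability $g(|S_m|)$ otherwise.

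**Fixed points.** The polynomial $\phi_k$ is nondecreasing and concave on $[0,1]$. It maps this interval into itself, so it has a fixed point there. It is the identity exactly when $k=1$, $f(1)=1$ and $g(1)=0$, that is, when a call just copies the score of its only input.

**Definition 2.2.** Let $x_k^*$ be the largest fixed point of $\phi_k$ in $[0,1]$, except that $x_k^*=0$ if $\phi_k$ is the identity. Let $x^*=\sup_{k\ge0}x_k^*$.

## 3 Reasoning Algorithms

We recall the three algorithms of [BCG+25].

**Branching algorithm.** Fix fan-ins $k_1,\dots,k_L\in\mathbb N$. A level-$0$ solution comes from a call with empty context. A level-$\ell$ solution comes from a call on $k_\ell$ independently generated solutions of level $\ell-1$. The output is one level-$L$ solution. By independence, the success probabilities $a_\ell$ of the levels satisfy

$$a_0=g(0),\qquad a_\ell=\phi_{k_\ell}(a_{\ell-1}).\tag{1}$$

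**Genetic algorithm.** The calls form layers $0,\dots,L$, and the last layer consists of the output call alone. The sizes of the other layers are the *population sizes*. Calls in layer $0$ have empty context. Each call in layer $\ell\ge1$ reads $k_\ell$ independent uniform draws from layer $\ell-1$.

**Random sampling algorithm.** Here $S_1$ is empty, and for $m\ge2$ the context $S_m$ consists of $k$ independent uniform draws from $[m-1]$.

## 4 Optimal Success Probability

### 4.1 Removing the last call

For a set $T$ of calls, let

$$W(T)=\Pr[v_i=0\text{ for all }i\in T],\qquad W(\emptyset)=1.$$

**Lemma 4.1.** *If $U\subseteq[m-1]$ and $k=|S_m|$, then*

$$W(U\cup\{m\})=\bigl(1-f(k)\bigr)\,W(U)+\bigl(f(k)-g(k)\bigr)\,W(U\cup S_m).\tag{2}$$

*Proof.* By Definition 2.1,

$$\Pr[v_m=0\mid v_1,\dots,v_{m-1}]=1-f(k)+\bigl(f(k)-g(k)\bigr)\,\mathbf 1\{v_i=0\text{ for all }i\in S_m\}.$$

Multiply by $\mathbf 1\{v_i=0\text{ for all }i\in U\}$ and take expectations. ∎

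### 4.2 Optimality of the branching algorithm

**Proposition 4.2 (Main theorem).** *In a decaying model, every reasoning algorithm succeeds with probability at most $x^*$. If $g(0)>0$, then for every $\epsilon>0$ some branching algorithm with constant fan-in succeeds with probability at least $x^*-\epsilon$.*

*Proof.* **Upper bound.** We have $\phi_k(x^*)\le x^*$ for every $k$. Otherwise $\phi_k$ is not the identity and, since $\phi_k(1)\le1$, it has a fixed point in $(x^*,1]$, contrary to the definition of $x^*$.

Put $y=1-x^*$. We show by induction on $m$ that $W(T)\ge y^{|T|}$ for all $T\subseteq[m]$. The case $m=0$ is trivial. For the step it suffices to consider $T=U\cup\{m\}$ with $U\subseteq[m-1]$. Let $k=|S_m|$. The set $U\cup S_m$ lies in $[m-1]$ and has at most $|U|+k$ elements. Both coefficients in (2) are nonnegative, so

$$W(T)\ \ge\ \bigl(1-f(k)\bigr)y^{|U|}+\bigl(f(k)-g(k)\bigr)y^{|U|+k}\ =\ y^{|U|}\bigl(1-\phi_k(x^*)\bigr)\ \ge\ y^{|U|+1}.$$

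Taking $T=\{n\}$ gives $\Pr[v_n=1]\le x^*$.

**Lower bound.** Fix $k$, use fan-in $k$ at every level, and let $b=\sup_L a_L$. By (1) and continuity, $b\ge g(0)>0$ and $\phi_k(b)\le b$. It suffices to show that $b\ge x_k^*$.

Suppose that $b<x_k^*$. The concave polynomial $\phi_k(x)-x$ is nonnegative at both ends of $[0,x_k^*]$ and nonpositive at the interior point $b$. Hence it vanishes on the whole interval, and $\phi_k$ is the identity. But then $x_k^*=0<b$, a contradiction. ∎

**Remark 4.3 (The copying case).** In [BCG+25, Proposition 4.6], $x_k^*$ is the largest fixed point without exception. If $f(1)=1$ and $g(1)=0$, this makes the claimed optimum $1$. The upper bound stated there is then trivial. By Proposition 4.2, the lower bound stated there holds exactly when our $x^*$ is also $1$. Thus Proposition 4.2 implies the printed statement whenever that statement is true.

It is not always true. Take $f(0)=g(0)=1/2$, and let $f(k)=2^{1-k}$ and $g(k)=0$ for $k\ge1$. Then $\phi_1$ is the identity. For $k\ge2$ and $0<x\le1$ we have $\phi_k(x)<k2^{1-k}x\le x$, so $x^*=x_0^*=1/2$. This is the exponential model of [BCG+25] with $p=q=1/2$. Their Section 7.1 also gives the value $1/2$ for it, which suggests that the exception was intended.

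The same induction handles bounded depth once $y$ is allowed to depend on the call.

**Proposition 4.4 (cf. [BCG+25, Proposition 4.7]).** *For every algorithm of depth at most $L$, some branching algorithm with fan-ins $k_1,\dots,k_L$ has at least the same success probability.*

*Proof.* Let $K$ be the largest context size of the given algorithm. Choose the fan-ins greedily, so that $a_\ell=\max_{0\le k\le K}\phi_k(a_{\ell-1})$. Since $a_1\ge\phi_0(a_0)=a_0$ and every $\phi_k$ is nondecreasing, the sequence $(a_\ell)$ is nondecreasing.

Let $d(i)\le L$ be the length of a longest path ending at call $i$, and put $y_i=1-a_{d(i)}$. We prove $W(T)\ge\prod_{i\in T}y_i$ by the induction above. With $k=|S_m|$, equation (2) and the induction hypothesis give

$$W(U\cup\{m\})\ge\Bigl(\prod_{i\in U}y_i\Bigr)\Bigl(1-f(k)+\bigl(f(k)-g(k)\bigr)\prod_{i\in S_m}y_i\Bigr),$$

where the last product counts repetitions. If $k=0$, the second factor is $1-g(0)=y_m$. Otherwise every $i\in S_m$ has $d(i)\le d(m)-1$, so the second factor is at least $1-\phi_k(a_{d(m)-1})\ge y_m$. Therefore $\Pr[v_n=1]\le a_{d(n)}\le a_L$. ∎

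### 4.3 Optimality of the genetic algorithm

It is enough to quantify the remark, made in [BCG+25, Observation 3.1], that large populations imitate a tree.

**Proposition 4.5 (cf. [BCG+25, Proposition 4.8]).** *Suppose a branching algorithm makes $M$ calls and succeeds with probability $a$. The genetic algorithm with the same fan-ins and all population sizes at least $N$ succeeds with probability at least $a-M^2/N$. Consequently, for every $\epsilon>0$:*

1. *If $g(0)>0$, some genetic algorithm succeeds with probability at least $x^*-\epsilon$.*
2. *If $\phi_k$ has a unique fixed point in $[0,1]$, fan-in $k$ achieves at least $x_k^*-\epsilon$ for all large $L$, provided the populations are large enough.*

*Proof.* Reveal the draws backwards from the output, following only its ancestors, and stop if some call is drawn twice. At most $M$ draws are revealed, and each repeats an earlier one with conditional probability at most $M/N$. If there is no repetition, the output and its ancestors form the tree of the branching algorithm. Given any such contexts, the output is correct with probability $a$. This proves the bound.

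Item 1 now follows from Proposition 4.2. For item 2, the sequence (1) is monotone because $\phi_k$ is nondecreasing. It therefore converges to a fixed point, which must be $x_k^*$. ∎

### 4.4 Optimality of the random sampling algorithm

Late calls rarely share inputs, so the union in (2) is usually disjoint. This turns (2) into a contraction.

**Proposition 4.6 (cf. [BCG+25, Proposition 4.10]).** *Let $k\ge1$ and $g(k)>0$. The success probability of the random sampling algorithm with context size $k$ tends to $x_k^*$ as $n\to\infty$.*

*Proof.* Run the algorithm indefinitely, and let $W$ now include the randomness of the contexts. Abbreviate $f=f(k)$, $g=g(k)$ and $y=1-x_k^*$. Define

$$e_r(N)=\sup\bigl\{\,|W(T)-y^r| \;:\; |T|=r,\ T\cap[N]=\emptyset\,\bigr\}.$$

This number lies in $[0,1]$ and is nonincreasing in $N$. Let $e_r$ be its limit, so that $e_0=0$. We must show that $e_1=0$.

Let $r\ge1$ and $M\ge N\ge1$, and let $T$ be a set of $r$ calls disjoint from $[M]$. Put $m=\max T$ and $U=T\setminus\{m\}$. The context $S_m$ is independent of $v_1,\dots,v_{m-1}$. Averaging (2), and using the fixed-point equation for the second line, we get

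$$
\begin{aligned}
W(T)&=(1-f)\,W(U)+(f-g)\,\mathbb E_{S_m}\bigl[W(U\cup S_m)\bigr],\\
y^r&=(1-f)\,y^{r-1}+(f-g)\,y^{r-1+k}.
\end{aligned}
$$

Except with probability at most $k(N+r+k)/M$, the $k$ draws in $S_m$ are distinct and avoid $[N]\cup U$. Subtracting the two lines therefore gives

$$e_r(M)\le(1-f)\,e_{r-1}(N)+(f-g)\,e_{r-1+k}(N)+\frac{k(N+r+k)}{M}.$$

Let $M\to\infty$ and then $N\to\infty$. With $E=\sup_r e_r\le1$, we obtain $e_r\le(1-g)E$ for every $r$. Thus $E\le(1-g)E$, and $g>0$ forces $E=0$. ∎

## 5 Conclusion

In a decaying model, the probabilities that sets of calls are entirely wrong satisfy a linear recursion with nonnegative coefficients. The optimality of branching follows by comparing this recursion with the powers of $1-x^*$.

**Limitations and future work.** We treat the optimal success probability only, and do not revisit the convergence rates in [BCG+25]. The two-term recursion also relies on the oracle responding only to the size of its context and the presence of a correct solution. It would be interesting to find an equally short analysis for oracles that respond to the number of correct solutions.

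## References

[AKL17] E. Abbe, S. Kulkarni and E. J. Lee. Nonbacktracking bounds on the influence in independent cascade models. arXiv:1706.05295, 2017.

[BCG+25] M. Bateni, V. Cohen-Addad, Y. Gu, S. Lattanzi, S. Meierhans and C. Mohri. Algorithmic thinking theory. arXiv:2512.04923, 2025.

[CD09] S. Chatterjee and R. Durrett. Persistence of activity in threshold contact processes, an "annealed approximation" of random Boolean networks. arXiv:0911.5339, 2009.

[FKG71] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22:89–103, 1971.

[Gri79] D. Griffeath. *Additive and Cancellative Interacting Particle Systems.* Lecture Notes in Mathematics 724, Springer, 1979.

[Har78] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.* 6:355–378, 1978.

[KN10] B. Karrer and M. E. J. Newman. A message passing approach for general epidemic models. arXiv:1003.5673, 2010.

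[McV21] R. McVinish. Dominating occupancy processes by the independent site approximation. arXiv:2112.02780, 2021.
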